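# One derivative yields the extended HJB system for regular equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-inconsistent stochastic control the HJB equation is replaced by the extended HJB system, which couples a maximum condition with Kolmogorov equations. Lindensjö proved, for controlled Itô diffusions, that an equilibrium solves this system if it is regular, that is, if it meets certain continuity, smoothness and integrability conditions. We give a simpler proof under the same assumptions. We differentiate one vector of expectations with respect to the duration of a deviation. The trivial deviation gives the Kolmogorov equations, and the chain rule gives the maximum condition. No separate Feynman–Kac argument is needed.

**AMS MSC2020:** 93E20; 49L20; 91B51.

**Keywords:** Dynkin's formula, Equilibrium control, Extended HJB system, Time-inconsistent stochastic control.

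## 1 Introduction

Let $X^{\mathbf u}$ be a controlled diffusion started from $x$ at time $t<T$, and suppose controls $\mathbf u$ are ranked by the reward

$$
J(t,x,\mathbf u):=\mathbb E_{t,x}\big[F(x,X^{\mathbf u}_T)\big]+G\big(x,\mathbb E_{t,x}[X^{\mathbf u}_T]\big). \tag{1}
$$

The reward depends on the starting point and is nonlinear in an expectation, so a control preferred now may be rejected later. Following Strotz [11], one treats each $(t,x)$ as a player and looks for a control from which no player gains by a brief deviation. Ekeland and Lazrak [2] made this notion of equilibrium precise in continuous time.

Björk, Khapko and Murgoci [1] formulated the extended HJB system and showed that sufficiently regular solutions yield equilibria. The converse, for regular equilibria, is the main theorem of Lindensjö [9, Theorem 3.8]. His proof rests on two Feynman–Kac lemmas and a proposition on the first-order effect of a deviation.

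Later results of this kind have other hypotheses. He and Jiang [3] characterize equilibria by a first-order expansion of the reward, for locally Lipschitz closed-loop coefficients and under growth conditions. In the account of this theory by He and Zhou [4, Sections 2.4–2.5], the Kolmogorov equations are then supplied by the Feynman–Kac formula. Liang and Yuan [8] treat combined control and stopping under Lipschitz and polynomial growth conditions, again with separate lemmas for the deviation and for the Kolmogorov equation. Mean-variance problems with singular controls are treated in [7]. For a refined notion of equilibrium, necessary conditions in the form of BSDE systems are derived from an extended dynamic programming principle in [5, 10].

Section 2 recalls the setting of [9]. In Section 3 we state Lindensjö's theorem as Theorem 3.4 and prove it by computing a single derivative. Section 3.1 contains an example. Section 3.2 proves the extension to bounded continuous running rewards, which is stated in [9] with the proof omitted.

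### 1.1 Reasons for the simplification

The analytic tool is unchanged. It is the classical Dynkin formula, used as in the proof of [9, Proposition 3.6]. The saving comes from the choice of what to differentiate.

**The expectations are differentiated before the reward is formed.** That proposition gives the derivatives of the two terms of (1). These involve $F(y,\cdot)$ only for $y=x$, and the mean of $X_T$ only through $G$, which is too little to recover the Kolmogorov equations. We instead differentiate the expectation of the vector $(F(y,X_T),X_T)$, with $y$ free.

**The equilibrium control is used as a deviation from itself.** This deviation changes nothing, so the derivative vanishes in every component and for every $y$. These identities are exactly the Kolmogorov equations. The closest earlier observation we know is that the scalar rate of gain vanishes for such a deviation, see [4, Theorem 1]. Obtaining a backward equation by differentiating a constant expectation is itself classical.

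As a result, the four passages to the limit under an expectation in [9] (one in each of Lemmas 3.4 and 3.5, and two in Proposition 3.6) are replaced by one, and the proof needs no lemmas.

## 2 Problem formulation

The assumptions and definitions are those of [9]. Let $W$ be a $d$-dimensional Wiener process with its augmented filtration, and fix $T<\infty$. A control is a Borel function $\mathbf u:[0,T]\times\mathbb R^n\to\mathbb R^m$. The state equation is

$$
dX_s=\mu(s,X_s,\mathbf u(s,X_s))\,ds+\sigma(s,X_s,\mathbf u(s,X_s))\,dW_s,\qquad X_t=x, \tag{2}
$$

where $\mu$ and $\sigma$ take values in $\mathbb R^n$ and $\mathbb R^{n\times d}$, are continuous, and obey the usual global Lipschitz and linear growth conditions. The control values allowed at $(t,x)$ form a set $U(t,x)\subset\mathbb R^m$.

**Assumption 2.1.** We have $F\in C(\mathbb R^n\times\mathbb R^n)$ and $G\in C^2(\mathbb R^n\times\mathbb R^n)$. For $t<T$, every element of $U(t,x)$ is the value at $(t,x)$ of some continuous control.

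**Definition 2.2.** A control $\mathbf u$ is *admissible*, written $\mathbf u\in\mathbf U$, if the following hold.

- $\mathbf u(t,x)\in U(t,x)$ for all $(t,x)$.
- For all initial data with $t<T$, equation (2) has a unique strong solution $X^{\mathbf u}$, this solution is Markov, and $F(x,X_T^{\mathbf u})$ and $X_T^{\mathbf u}$ are integrable.

The *auxiliary functions* of $\mathbf u$ are

$$
f_{\mathbf u}(t,x,y):=\mathbb E_{t,x}[F(y,X_T^{\mathbf u})],\qquad g_{\mathbf u}(t,x):=\mathbb E_{t,x}[X_T^{\mathbf u}].
$$

**Definition 2.3 (Equilibrium).** Given $\hat{\mathbf u},\mathbf u\in\mathbf U$ and $t\le t+h<T$, let $\mathbf u_h$ equal $\mathbf u$ at times in $[t,t+h)$ and $\hat{\mathbf u}$ at times in $[t+h,T]$. Suppose that

$$
\liminf_{h\searrow0}\frac{J(t,x,\hat{\mathbf u})-J(t,x,\mathbf u_h)}{h}\ge0 \tag{3}
$$

for all $(t,x)\in[0,T)\times\mathbb R^n$ and all $\mathbf u\in\mathbf U$. Then $\hat{\mathbf u}$ is an *equilibrium control*. With $V_{\hat{\mathbf u}}(t,x):=J(t,x,\hat{\mathbf u})$, we call $(\hat{\mathbf u},V_{\hat{\mathbf u}},f_{\hat{\mathbf u}},g_{\hat{\mathbf u}})$ an *equilibrium*.

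As in [9], these definitions presuppose that the expectations appearing in them exist. The process $X^{\mathbf u_h}$ follows $X^{\mathbf u}$ until $t+h$ and is then restarted under $\hat{\mathbf u}$. The Markov property at $t+h$ therefore reads

$$
\mathbb E_{t,x}[\varphi(X_T^{\mathbf u_h})]=\mathbb E_{t,x}[k(t+h,X^{\mathbf u}_{t+h})],\qquad k(s,z):=\mathbb E_{s,z}[\varphi(X_T^{\hat{\mathbf u}})], \tag{4}
$$

for any Borel function $\varphi$ such that $k$ and the left side exist. (Existence and pathwise uniqueness from fixed starting points make the restarted solution a fixed Borel function of its initial value and the later increments of $W$, see [6]. These two arguments are independent, so (4) is Fubini's theorem.)

**Definition 2.4.** For $u\in\mathbb R^m$ let

$$
\mathbf A^u:=\frac{\partial}{\partial t}+\sum_{i}\mu_i(t,x,u)\frac{\partial}{\partial x_i}+\frac12\sum_{i,j}(\sigma\sigma^{\top})_{ij}(t,x,u)\frac{\partial^2}{\partial x_i\partial x_j}.
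$$

For a control $\mathbf u$, the operator $\mathbf A^{\mathbf u}$ is obtained by putting $u=\mathbf u(t,x)$. Both operators act componentwise on vector-valued functions. For functions $f(t,x,y)$ and $g(t,x)$ we write

$$
f^y(t,x):=f(t,x,y),\qquad \bar f(t,x):=f(t,x,x),\qquad G\diamond g(t,x):=G(x,g(t,x)),
$$

$$
\mathbf H^ug(t,x):=G_y(x,g(t,x))\,\mathbf A^ug(t,x),
$$

where $G_y$ is the gradient of $G$ in its last argument. A superscript on $f$ is held fixed under differentiation, so $\mathbf A^uf^x(t,x)$ means $\mathbf A^uf^y(t,x)$ evaluated at $y=x$.

## 3 The main result

We first recall the system of [1] and the regularity conditions of [9].

**Definition 3.1 (Extended HJB system).** Given functions $V$, $f$ and $g$, put

$$
Q(t,x,u):=\big(\mathbf A^uV-\mathbf A^u\bar f+\mathbf A^uf^x-\mathbf A^u(G\diamond g)+\mathbf H^ug\big)(t,x). \tag{5}
$$

A quadruple $(\bar{\mathbf u},V,f,g)$ with $\bar{\mathbf u}(t,x)\in U(t,x)$ everywhere *solves the extended HJB system* if, for all $t\in[0,T)$ and $x,y\in\mathbb R^n$,

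$$
\mathbf A^{\bar{\mathbf u}}f^y(t,x)=0,\qquad f^y(T,x)=F(y,x), \tag{6}
$$

$$
\mathbf A^{\bar{\mathbf u}}g(t,x)=0,\qquad g(T,x)=x, \tag{7}
$$

$$
\sup_{u\in U(t,x)}Q(t,x,u)=Q(t,x,\bar{\mathbf u}(t,x))=0,\qquad V(T,x)=F(x,x)+G(x,x). \tag{8}
$$

**Definition 3.2.** Let $\mathbf u\in\mathbf U$. A real function $k$ belongs to $L^2_T(X^{\mathbf u})$ if every $(t,x)\in[0,T)\times\mathbb R^n$ admits an $\bar h\in(0,T-t)$ with

$$
\mathbb E_{t,x}\left[\sup_{0<h\le\bar h}\left|\frac1h\int_t^{t+h}\mathbf A^{\mathbf u}k(s,X_s^{\mathbf u})\,ds\right|+\int_t^{t+\bar h}\big\|k_x(s,X^{\mathbf u}_s)\,\sigma(s,X_s^{\mathbf u},\mathbf u(s,X_s^{\mathbf u}))\big\|^2ds\right]<\infty. \tag{9}
$$

**Definition 3.3.** An equilibrium $(\hat{\mathbf u},V,f,g)$ is *regular* if the following hold, where $y$ ranges over $\mathbb R^n$ and $i$ over $1,\dots,n$.

(i) The control $\hat{\mathbf u}$ is continuous.

(ii) The functions $f^y$, $g_i$ and $\bar f$ are in $C^{1,2}([0,T)\times\mathbb R^n)$, and $f^y,g_i\in L^2_T(X^{\hat{\mathbf u}})$.

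(iii) Whenever $t<T$ and $u\in U(t,x)$, some continuous $\mathbf u\in\mathbf U$ satisfies $\mathbf u(t,x)=u$ and $f^y,g_i\in L^2_T(X^{\mathbf u})$.

**Theorem 3.4 (Lindensjö [9]).** *In the setting of Section 2, let $(\hat{\mathbf u},V,f,g)$ be a regular equilibrium. Then (6)–(8) hold with $\bar{\mathbf u}=\hat{\mathbf u}$.*

*Proof.* The terminal conditions hold because $X_T=x$ for the initial data $(T,x)$. By (1) we have $V=\bar f+G\diamond g$, and both summands are $C^{1,2}$ by (ii) and Assumption 2.1. Three terms of (5) therefore cancel, leaving

$$
Q(t,x,u)=\mathbf A^uf^x(t,x)+G_y(x,g(t,x))\,\mathbf A^ug(t,x). \tag{10}
$$

Fix $t<T$ and $x,y\in\mathbb R^n$, and put $k:=(f^y,g)$. Let $\mathbf u$ be either $\hat{\mathbf u}$ or, if $y=x$, a control provided by (iii). Consider the curve

$$
c(h):=\mathbb E_{t,x}\big[\big(F(y,X_T^{\mathbf u_h}),\,X_T^{\mathbf u_h}\big)\big]\in\mathbb R^{1+n},
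$$

which starts at $c(0)=k(t,x)$. As $h\searrow0$,

$$
\begin{aligned}
\frac{c(h)-c(0)}h&=\frac{\mathbb E_{t,x}[k(t+h,X^{\mathbf u}_{t+h})]-k(t,x)}h\\
&=\mathbb E_{t,x}\left[\frac1h\int_t^{t+h}\mathbf A^{\mathbf u}k(s,X_s^{\mathbf u})\,ds\right]\longrightarrow\mathbf A^{\mathbf u}k(t,x).
\end{aligned} \tag{11}
$$

The first equality is (4). The second is Itô's formula, whose stochastic integral has mean zero for small $h$ by the second term in (9). The limit holds by dominated convergence: the integrand is continuous in $s$, since $\mu,\sigma,\mathbf u$ are continuous and $k\in C^{1,2}$, and its averages are dominated by the first term in (9).

*Take $\mathbf u=\hat{\mathbf u}$.* Then $\mathbf u_h=\hat{\mathbf u}$, so $c$ is constant and (11) gives $\mathbf A^{\hat{\mathbf u}}k(t,x)=0$. As $y$ is arbitrary, this proves (6) and (7). By (10) it also gives $Q(t,x,\hat{\mathbf u}(t,x))=0$.

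*Take $y=x$, any $u\in U(t,x)$, and $\mathbf u$ as in (iii).* Then $J(t,x,\mathbf u_h)=\Psi(c(h))$, where $\Psi(a,b):=a+G(x,b)$. By the chain rule, (11) and (10), the right derivative of $\Psi(c(h))$ at $h=0$ is $Q(t,x,u)$. By (3) this derivative is at most zero, which proves (8). $\square$

**Remark 3.5.** At the cost of one more standard argument, the condition $f^y,g_i\in L^2_T(X^{\hat{\mathbf u}})$ can be deleted from (ii). It was used only to obtain $\mathbf A^{\hat{\mathbf u}}k(t,x)=0$. By the Markov property, $k(s,X_s^{\hat{\mathbf u}})$ is a martingale. Itô's formula then shows that $\int_t^s\mathbf A^{\hat{\mathbf u}}k(r,X^{\hat{\mathbf u}}_r)\,dr$, $t\le s<T$, is a continuous local martingale of finite variation, and hence zero. Differentiating at $s=t$ gives the identity.

### 3.1 An example

We determine all constant equilibrium controls in the example of [9, Section 3.1]. There $n=d=1$ and

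$$
dX_s=\mathbf u(s,X_s)\,ds+\sigma\,dW_s,\qquad U=[-a,a],\qquad J(t,x,\mathbf u)=\mathbb E_{t,x}[(X_T^{\mathbf u}-x)^2],
$$

with constants $a,\sigma>0$. For $\hat{\mathbf u}\equiv\theta\in[-a,a]$ we have $g(t,x)=x+\theta(T-t)$ and

$$
f^y(t,x)=\big(x-y+\theta(T-t)\big)^2+\sigma^2(T-t),\qquad \mathbf A^uf^y(t,x)=2(u-\theta)\big(x-y+\theta(T-t)\big).
$$

Admissible controls are bounded, so $\sup_s|X^{\mathbf u}_s|$ has moments of all orders. Hence (9) holds for $f^y$ and $g$ under every $\mathbf u\in\mathbf U$, and (i)–(iii) are satisfied, with constant controls in (iii). If $\theta$ is an equilibrium control, Theorem 3.4 and (10) give $\theta(u-\theta)\le0$ for all $u\in[-a,a]$. Thus $\theta\in\{-a,0,a\}$.

Conversely, let $\theta$ be one of these three values and let $\mathbf u\in\mathbf U$. The two equalities in (11) do not use continuity of $\mathbf u$. Together with $\theta(u-\theta)\le0$ they give

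$$
J(t,x,\mathbf u_h)-J(t,x,\hat{\mathbf u})\le4a\int_t^{t+h}\mathbb E_{t,x}|X_s^{\mathbf u}-x|\,ds\le4ah\big(ah+\sigma\sqrt h\big),
$$

so (3) holds. For $\theta=0$ this is the estimate used in [9]. The constant equilibrium controls are therefore exactly $-a$, $0$ and $a$.

### 3.2 A more general problem

Following [9, Section 3.2], we now let the preferences depend on the initial time and add a running reward. Put

$$
f_{\mathbf u}(t,x,s,y):=\mathbb E_{t,x}\left[\int_t^TH\big(s,y,r,X_r^{\mathbf u},\mathbf u(r,X_r^{\mathbf u})\big)\,dr+F(s,y,X_T^{\mathbf u})\right],
$$

$$
J(t,x,\mathbf u):=f_{\mathbf u}(t,x,t,x)+G(t,x,g_{\mathbf u}(t,x)).
$$

Here $H$ is bounded and continuous, $F$ is continuous, and $G\in C^{1,2}([0,T]\times\mathbb R^{2n})$. Admissibility, equilibrium, regularity and the operators are defined as before, with the following replacements:

- $F(x,\cdot)$ and $G(x,\cdot)$ become $F(t,x,\cdot)$ and $G(t,x,\cdot)$;
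- $f^y$ becomes $f^{s,y}:=f(\cdot,\cdot,s,y)$, for $(s,y)\in[0,T)\times\mathbb R^n$;
- $\bar f(t,x):=f(t,x,t,x)$.

**Definition 3.6 (Extended HJB system II).** This is the system of Definition 3.1 with three changes. In (5), $f^x$ is replaced by $f^{t,x}$ and the term $H(t,x,t,x,u)$ is added. In (8), the terminal value is $F(T,x,x)+G(T,x,x)$. Equation (6) is replaced by

$$
\mathbf A^{\bar{\mathbf u}}f^{s,y}(t,x)+H(s,y,t,x,\bar{\mathbf u}(t,x))=0,\qquad f^{s,y}(T,x)=F(s,y,x). \tag{12}
$$

**Theorem 3.7 ([9, Theorem 3.11]).** *Under the assumptions of this section, let $(\hat{\mathbf u},V,f,g)$ be a regular equilibrium. Then it satisfies the system of Definition 3.6.*

*Proof.* The terminal conditions again follow from $X_T=x$, and $V=\bar f+G\diamond g$ now gives

$$
Q(t,x,u)=H(t,x,t,x,u)+\mathbf A^uf^{t,x}(t,x)+G_y(t,x,g(t,x))\,\mathbf A^ug(t,x).
$$

Fix $(t,x)$ and $(s,y)$ in $[0,T)\times\mathbb R^n$. Let $\mathbf u$ be either $\hat{\mathbf u}$ or, if $(s,y)=(t,x)$, a control provided by (iii). Define the $\mathbb R^{1+n}$-valued functions

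$$
k:=(f^{s,y},g),\qquad \ell(r,z):=\big(H(s,y,r,z,\mathbf u(r,z)),\,0\big),\qquad c(h):=\big(f_{\mathbf u_h}(t,x,s,y),\,g_{\mathbf u_h}(t,x)\big).
$$

Splitting the running reward at $t+h$ and conditioning as in (4) gives

$$
c(h)=\mathbb E_{t,x}\left[\int_t^{t+h}\ell(r,X_r^{\mathbf u})\,dr\right]+\mathbb E_{t,x}[k(t+h,X^{\mathbf u}_{t+h})].
$$

The first term has right derivative $\ell(t,x)$ at $h=0$, because $\ell$ is bounded and continuous. The second is differentiated by the last two steps of (11). Hence $c'(0+)=\ell(t,x)+\mathbf A^{\mathbf u}k(t,x)$.

For $\mathbf u=\hat{\mathbf u}$ the curve is constant, which gives (12), (7) and $Q(t,x,\hat{\mathbf u}(t,x))=0$. Now take $(s,y)=(t,x)$, any $u\in U(t,x)$, and $\mathbf u$ as in (iii). The chain rule, applied with $\Psi(a,b):=a+G(t,x,b)$, shows that $J(t,x,\mathbf u_h)=\Psi(c(h))$ has right derivative $Q(t,x,u)$ at $h=0$. By (3), $Q(t,x,u)\le0$. $\square$
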